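# Mixed Regular and Impulsive Preview LQR at and near Pathological Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preview LQR for linear time-invariant plants whose sampled inputs mix a zero-order-hold term with impulses. The known solution requires a controllable plant, a non-pathological sampling period and a disturbance impulse located at a sampling instant. We remove these three requirements and solve the generalized H₂ problem for any real preview time. For stabilizable plants, we then determine the order of the optimal cost at a small distance $|\varepsilon|$ from any given period, uniformly in the number $N$ of preview steps. Each group of unstable modes that obstructs disturbance rejection contributes $(1+N)^{2d}|z|^{-2N}|\varepsilon|^{-2\kappa}$, where $z$ is its sampled eigenvalue and $\kappa,d$ are given by rank tests. Obstructing undamped modes, which we assume semisimple, contribute $1/|\varepsilon|$ whatever the preview. In their absence, a logarithmic preview keeps the cost bounded, and we find the shortest such preview up to an additive constant. Finally, for plants with semisimple unstable modes, no imaginary eigenvalue and disturbances that excite every state, ideal impulses lower a positive $\kappa$ by exactly one, whereas short pulses at least halve it.

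## I. Introduction

It has been known since the work of Kalman, Ho and Narendra that periodic sampling can destroy controllability [1]. Richer hold devices can prevent this [2]. One such device adds an impulse to the zero-order hold, as in basal-bolus insulin therapy. Daafouz, Lohéac and Postoyan showed that these mixed regular and impulsive (MRI) inputs remove some pathological periods, though not all [3]. Their main result, [3, Theorem 3], solves the LQR problem when a disturbance impulse is announced $N$ periods ahead. It assumes that the plant is controllable, that the period is not pathological and that the impulse falls on a sampling instant. The generalized H₂ problem, where the impulse may arrive at any time, and the effect of replacing control impulses by pulses are left there for future work.

Preview H₂ control is well understood for a fixed stabilizable model, in continuous time [4] and in discrete time [5], [6]. Convergence to the non-causal performance as the preview grows is studied in [6], [7], and for H∞ and regret criteria in [8]. The generalized H₂ norm is due to [9], [10], and sampled-data tracking with preview is treated by frequency-domain methods in [11]. The dependence of the LQR cost on the period was already examined in [12], and cost peaks at pathological periods are visible in [3, Fig. 1]. Closest to our asymptotic analysis is [13], where orders of reachability of a perturbed system are read from the Smith form of its reachability matrix. We borrow this algebraic viewpoint. We are not aware of earlier matching bounds on the optimal cost that are joint in the preview and in the distance to a pathological period.

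In this paper, we first describe the reachable directions of the MRI model at and near any period (Theorem 1). We next solve the preview problem for every plant, period and arrival time, and deduce the generalized H₂ optimal controller (Theorem 2). This contains [3, Theorem 3]. Its proof combines two classical tools, completion of squares and restriction to the states of finite cost (see, e.g., [14]).

Our main result is Theorem 3. For stabilizable plants, it gives the exact order of the optimal cost near any period, uniformly in the preview. Its only structural restriction is that the undamped modes obstructing rejection be semisimple. When the disturbance excites every state, we characterize the previews that keep the cost bounded without this restriction (Corollary 1). Lastly, for plants with semisimple unstable modes and no imaginary eigenvalue, we find that pulses can outperform ideal impulses by an unbounded factor (Theorem 4).

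Section II states the problems, Section III deals with controllability and Section IV with optimal design. Examples and conclusions follow in Sections V and VI. Theorem 3 is proved in the appendix.

**Notation.** $\mathbb N$ contains $0$, $|\cdot|$ is the Euclidean or Frobenius norm, $\delta(\cdot)$ is the Dirac function and $\delta_{kN}$ is the Kronecker symbol. The letters $c,C$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. The ring of germs of holomorphic functions of $\varepsilon$ at $0$ is $\mathcal O$. A matrix is said to belong to a subspace or module when all its columns do.

## II. Problem statement

Consider the plant
$$\dot x=Ax+Bu+\widetilde Bw,\tag{1}$$
initially at rest, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb R^r$. Let $T>0$ and $t_k=kT$, $k\in\mathbb Z$. An MRI input equals $u_{c_k}+\delta(t-t_k)u_{i_k}$ on $[t_k,t_{k+1})$. We stack $u_{c_k}$ and $u_{i_k}$ into $v_k$ and set
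$$\Phi(s):=\Big[\int_0^se^{A\sigma}d\sigma\,B,\ \ e^{As}B\Big],\qquad F:=e^{AT},\qquad H:=\Phi(T).\tag{2}$$
Given $Q\ge0$ and $R_c,R_i>0$, the cost is that of [3],
$$J:=\int_{\mathbb R}x^\top Qx\,dt+\sum_kv_k^\top Rv_k,\qquad R:=\operatorname{diag}(TR_c,R_i).\tag{3}$$
Factoring out the unobservable subspace of $(Q,A)$ does not change the cost of any input. We therefore take $(Q,A)$ observable without loss of generality, and all later hypotheses concern this reduced plant. We discard the trivial case $\widetilde B=0$.

**Problem 1 (preview LQR).** Let $N\in\mathbb N$, $\theta\in[0,T)$, $\omega\in\mathbb R^r$ and $w(t)=\delta(t-NT+\theta)\omega$. Minimize $J$ over the inputs with $v_k=0$ for $k<0$. □

Let $x_k$ be the state at $t_k$, after any disturbance impulse and before the control impulse at that instant. Then $x_k=0$ for $k<0$, and
$$x_k=Fx_{k-1}+Hv_{k-1}+\delta_{kN}D_\theta\omega,\qquad D_\theta:=e^{A\theta}\widetilde B.\tag{4}$$
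We write $\mathcal J_N(T,\theta)$ for the sum of the optimal values as $\omega$ runs over the canonical basis $e_1,\dots,e_r$. The case treated in [3, Theorem 3] is $r=1$, $\theta=0$.

**Problem 2 (generalized H₂ control with preview).** Let $h\ge0$. A controller, possibly nonlinear, computes $v_k$ from $(x_j)_{j\le k}$ and from $w$ on $(-\infty,t_k+h]$. It returns $0$ as long as these data vanish. Minimize
$$\frac1T\int_0^T\sum_{i=1}^rJ\big|_{w(t)=\delta(t+\theta)e_i}\,d\theta\tag{5}$$
over such controllers. □

The optimal value of Problem 2 is denoted by $\mathcal H(T,h)$. We also set $\mathcal C:=[\widetilde B,A\widetilde B,\dots,A^{n-1}\widetilde B]$.

## III. Controllability analysis

Fix any $T_0>0$ and write $T=T_0+\varepsilon$. For $z\in Z:=\{e^{\lambda T_0}:\lambda\in\sigma(A)\}$, let $E_z\subset\mathbb C^n$ be the sum of the generalized eigenspaces of $A$ for which $e^{\lambda T_0}=z$. Let $n_z:=\dim E_z$, and let $\Pi_z$ be the spectral projector onto $E_z$. We denote by $A_z,F_z$ the restrictions of $A,F$ to $E_z$, and put $B_z:=\Pi_zB$, $H_z:=\Pi_zH$. If $\mathcal N_z$ is the nilpotent part of $A_z$, then
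$$F_z=ze^{M_z},\qquad M_z:=\varepsilon A_z+T_0\mathcal N_z.\tag{6}$$

For a matrix germ $X$ with values in $E_z$, let $\langle X\rangle$ be the $\mathcal O$-module generated by the columns of $[X,M_zX,\dots,M_z^{n_z-1}X]$. We use the following consequence of the Cauchy formula and the Cayley–Hamilton theorem. If $Y$ is a holomorphic $p\times p$ germ and $f$ is holomorphic near $\sigma(Y(0))$, then $f(Y)$ is a polynomial in $Y$ of degree less than $p$ with coefficients in $\mathcal O$. Hence $M_z$ may be replaced by $F_z$ or $F_z^{-1}$ in the definition of $\langle X\rangle$. Moreover, $\langle f(M_z)X\rangle=\langle X\rangle$ when $f(0)\ne0$.

Define the constant matrix
$$\widehat B_z:=[B_z,\ L_zB_z].\tag{7}$$
Here $L_z:=A_z^{-1}$ if $z\ne1$. The map $L_1$ is the identity on the generalized kernel of $A$, and equals $A^{-1}\mathcal N_1$ on the other generalized eigenspaces in $E_1$. Let $\mathcal R_T$ be the reachable subspace of $(F,H)$.

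**Theorem 1.** For every $z\in Z$, the module $\mathcal M_z:=\langle H_z\rangle$ equals $\langle\widehat B_z\rangle$. The complexification of $\mathcal R_{T_0}$ is
$$\bigoplus_{z\in Z}\operatorname{Im}\big[\widehat B_z,\ \mathcal N_z\widehat B_z,\dots,\mathcal N_z^{n_z-1}\widehat B_z\big].\tag{8}$$
If $(A,B)$ is stabilizable and $|z|\ge1$, then $\varepsilon^\kappa E_z\subset\mathcal M_z$ for some $\kappa\in\mathbb N$. □

*Proof.* If $z\neq1$, then $H_z=[(ze^{M_z}-I)A_z^{-1}B_z,\ ze^{M_z}B_z]$, and both functions of $M_z$ are nonzero at $0$. If $z=1$, let $\psi(s):=(e^s-1)/s$. Checking each generalized eigenspace gives
$$\int_0^Te^{A_1s}ds=\psi(M_1)(\varepsilon I+T_0L_1).$$
Thus $\langle H_1\rangle=\langle[(\varepsilon I+T_0L_1)B_1,B_1]\rangle=\langle\widehat B_1\rangle$.

The subspace $\mathcal R_{T_0}$ splits along the generalized eigenspaces $E_z$ of $e^{AT_0}$. Evaluating the modules at $\varepsilon=0$ gives (8).

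For small $\varepsilon\ne0$, the matrix $M_z=\varepsilon(A_z-\mathcal N_z)+T\mathcal N_z$ has the same left eigenvectors as $A_z$. By the Hautus test, $(M_z,B_z)$ is controllable when $(A,B)$ is stabilizable and $|z|\ge1$. Some maximal minor of its Kalman matrix is then a nonzero polynomial in $\varepsilon$, and Cramer's rule gives the last claim. ∎

We now measure how hard a given set of directions is to reach.

**Definition 1.** Let $(A,B)$ be stabilizable, $|z|\ge1$, $D$ a constant matrix with $n$ rows and $D_z:=\Pi_zD$. The exponent $\kappa_z$ is the least $\kappa\in\mathbb N$ such that $\varepsilon^\kappa D_z\in\mathcal M_z$. If $\kappa_z\ge1$, then $d_z$ is the largest $j\in\mathbb N$ such that $\varepsilon^{\kappa_z-1}M_z^jD_z\notin\mathcal M_z$. □

We have $0\le d_z<n_z$, since $M_z^{n_z}\mathcal M_z\subset\varepsilon\mathcal M_z$ by the Cayley–Hamilton theorem. By Theorem 1, membership in $\mathcal M_z$ is a rank test on finitely many Taylor coefficients.

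**Remark 1.** Suppose that $A_z$ is diagonalizable, so that $M_z=\varepsilon A_z$. Let $\widehat B$ be constant with $(A_z,\widehat B)$ controllable, and put $\mathcal F_j:=\operatorname{Im}[\widehat B,\dots,A_z^j\widehat B]$. Then $\langle\widehat B\rangle$ consists of the germs whose $j$-th Taylor coefficient lies in $\mathcal F_j$ for every $j$. When $\mathcal M_z=\langle\widehat B\rangle$, it follows that
$$\kappa_z=\min\{j:D_z\in\mathcal F_j\},\qquad d_z=\max\{j:A_z^jD_z\notin\mathcal F_{\kappa_z+j-1}\}.\tag{9}$$
□

## IV. Optimal MRI-LQR design

### A. Cost function

As in [3, Lemma 1], an interval without disturbance costs
$$\ell(x,v):=\int_0^T\big|Q^{1/2}(e^{As}x+\Phi(s)v)\big|^2ds+v^\top Rv=:x^\top Q_dx+2x^\top S_dv+v^\top R_dv.\tag{10}$$
An impulse between two samples produces the additional matrices
$$\begin{aligned}\alpha_\theta&:=\int_0^\theta e^{A^\top(T-\theta+s)}Qe^{As}\widetilde B\,ds,\\ \beta_\theta&:=\int_0^\theta\Phi(T-\theta+s)^\top Qe^{As}\widetilde B\,ds,\\ \gamma_\theta&:=\int_0^\theta\widetilde B^\top e^{A^\top s}Qe^{As}\widetilde B\,ds.\end{aligned}\tag{11}$$

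**Lemma 1.** The form $\ell$ is positive definite for every $T>0$. In Problem 1,
$$J=\sum_{k\ge0}\ell(x_k,v_k)+2\big(x_{N-1}^\top\alpha_\theta+v_{N-1}^\top\beta_\theta\big)\omega+\omega^\top\gamma_\theta\omega.\tag{12}$$
Moreover, uniformly in $N,\theta,\omega$, the input, and $T$ in a compact subset of $(0,\infty)$,
$$J\asymp\Sigma:=\sum_{k\ge0}\big(|x_k|^2+|v_k|^2\big).\tag{13}$$
□

*Proof.* If $\ell(x,v)=0$, then $v=0$ and $Qe^{As}x=0$ on $[0,T]$, so $x=0$ by observability. On $(t_{N-1},t_N)$, the disturbance adds $e^{As}\widetilde B\omega$ to the state at time $t_N-\theta+s$, for $0<s<\theta$. Expanding the square gives (12).

By (4), $|\widetilde B\omega|^2\le C\Sigma$, and so $J\le C\Sigma$. Conversely, $\ell$ is continuous in $T$, and the interval of index $N-1$ costs at least $v_{N-1}^\top Rv_{N-1}$. Hence $J$ dominates a fixed multiple of the sum of all terms of $\Sigma$ other than $|x_{N-1}|^2$. This last term is controlled through $x_{N-1}=Fx_{N-2}+Hv_{N-2}$. ∎

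### B. Optimal design

Let $\mathcal V_T$ be the sum of $\mathcal R_T$ and the stable subspace of $A$. It is given explicitly by Theorem 1, it is $F$-invariant, and it contains $\operatorname{Im}H$. If the columns of $U$ form an orthonormal basis of $\mathcal V_T$, the pair $(U^\top FU,U^\top H)$ is stabilizable.

For a stabilizable pair and a positive definite stage cost, the discrete algebraic Riccati equation (DARE) has a unique positive definite solution, and the associated feedback is stabilizing [15]. Let $\bar P$ be this solution for the pair above and the stage cost $\ell(U\cdot,\cdot)$. Set
$$\begin{aligned}P&:=U\bar PU^\top,&\Theta&:=R_d+H^\top PH,\\ K&:=-\Theta^{-1}(H^\top PF+S_d^\top),\qquad&G&:=F+HK.\end{aligned}\tag{14}$$
Then $G$ is Schur stable on $\mathcal V_T$. The DARE states that, for all $x\in\mathcal V_T$ and all $v$,
$$\ell(x,v)+(Fx+Hv)^\top P(Fx+Hv)-x^\top Px=(v-Kx)^\top\Theta(v-Kx).\tag{15}$$
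The preview gains are
$$\begin{aligned}g_0(\theta)&:=H^\top PD_\theta+\beta_\theta,\\ g_j(\theta)&:=H^\top(G^\top)^{j-1}\big(G^\top PD_\theta+\alpha_\theta+K^\top\beta_\theta\big),\quad j\ge1.\end{aligned}\tag{16}$$
Every $s>0$ has a unique expression $s=(j+1)T-\theta$ with $j\in\mathbb N$ and $\theta\in[0,T)$. We put $g(s):=g_j(\theta)$.

**Theorem 2.** Let $(A,B)$ and $T>0$ be arbitrary.

(i) Problem 1 has finite value if and only if $D_\theta\omega\in\mathcal V_T$. Its unique solution is then
$$v_k=Kx_k-\Theta^{-1}g_{N-1-k}(\theta)\omega\ \ (0\le k<N),\qquad v_k=Kx_k\ \ (k\ge N),\tag{17}$$
and its value is
$$\omega^\top\Big(\gamma_\theta+D_\theta^\top PD_\theta-\sum_{j=0}^{N-1}g_j(\theta)^\top\Theta^{-1}g_j(\theta)\Big)\omega.\tag{18}$$

(ii) Problem 2 has finite value if and only if $\mathcal C\in\mathcal V_T$. In that case the controller
$$v_k=Kx_k-\Theta^{-1}\int_{(0,h]}g(s)w(t_k+s)\,ds\tag{19}$$
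minimizes the integrand of (5) for all $\theta$ simultaneously, and
$$\mathcal H(T,h)=\frac1T\int_0^T\operatorname{tr}\big(\gamma_\theta+D_\theta^\top PD_\theta\big)d\theta-\frac1T\int_0^h\operatorname{tr}\big(g(s)^\top\Theta^{-1}g(s)\big)ds.\tag{20}$$
□

*Proof.* (i) Put $b:=D_\theta\omega$. If $J<\infty$, then $x_k\to0$ by (13). Since $x_k-F^{k-N}b\in\mathcal R_T$ for $k\ge N$, the orbit of $b$ tends to zero in $\mathbb R^n/\mathcal V_T$. The map induced by $F$ on this quotient has no eigenvalue in the open unit disc. Hence $b\in\mathcal V_T$.

Now let $b\in\mathcal V_T$, so that every $x_k$ lies in $\mathcal V_T$. Take an input of finite cost and put $\tilde v_k:=v_k-Kx_k$. Summing (15) along (4) gives
$$\sum_{k\ge0}\ell(x_k,v_k)=\sum_{k\ge0}\tilde v_k^\top\Theta\tilde v_k+b^\top Pb+2b^\top P(Gx_{N-1}+H\tilde v_{N-1}).$$
Insert this in (12). Using $v_{N-1}=Kx_{N-1}+\tilde v_{N-1}$ and $x_{N-1}=\sum_{k=0}^{N-2}G^{N-2-k}H\tilde v_k$, we obtain
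$$J=\omega^\top\gamma_\theta\omega+b^\top Pb+\sum_{k\ge0}\tilde v_k^\top\Theta\tilde v_k+2\sum_{k=0}^{N-1}\tilde v_k^\top g_{N-1-k}(\theta)\omega.$$
The right-hand side has the unique minimizer (17), with value (18). This input has finite cost because $G$ is Schur stable on $\mathcal V_T$.

(ii) An impulse at time $-\theta$ is known at $t_k$ exactly when $k\ge-N(\theta)$, where $N(\theta):=\lfloor(h+\theta)/T\rfloor$. All earlier inputs vanish. After a time shift, the integrand of (5) is therefore at least $\mathcal J_{N(\theta)}(T,\theta)$.

If $\mathcal C\notin\mathcal V_T$, analyticity gives $D_\theta\notin\mathcal V_T$ for all but finitely many $\theta\in[0,T)$, and the cost is infinite. Otherwise $D_\theta\in\mathcal V_T$ for all $\theta$, and (19) generates (17) with $N=N(\theta)$. Thus
$$\mathcal H(T,h)=\frac1T\int_0^T\mathcal J_{N(\theta)}(T,\theta)\,d\theta.\tag{21}$$
Formula (20) follows because $j<N(\theta)$ is equivalent to $(j+1)T-\theta\le h$. ∎

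**Remark 2.** If $(F,H)$ is controllable and $\theta=0$, then $\mathcal V_T=\mathbb R^n$ and $g_j(0)=H^\top(G^\top)^jP\widetilde B$. By the matrix inversion lemma, (17) and (18) reduce to the formulas of [3, Theorem 3]. □

### C. Preview in H₂ optimal control near pathological periods

We treat both problems at once, writing $\mathcal J$ for either of the following:

- $\mathcal J_N(T,\theta)$ with $\theta\in[0,T_0)$ fixed, in which case $D:=D_\theta$;
- $\mathcal H(T,h)$, in which case $N:=\lfloor h/T\rfloor$ and $D:=\mathcal C$.

With the exponents of Definition 1 for this $D$, let
$$Z_u:=\{z\in Z:|z|>1,\ \kappa_z\ge1\},\qquad Z_m:=\{z\in Z:|z|=1,\ \kappa_z\ge1\}.$$
These sets collect the unstable and the undamped modes that obstruct rejection. Put $\chi:=1$ if $Z_m\ne\emptyset$, and $\chi:=0$ otherwise.

**Theorem 3.** Let $(A,B)$ be stabilizable and $T_0>0$. There is $\varepsilon_0>0$ such that the following hold for $0<|\varepsilon|\le\varepsilon_0$ and every preview, with constants independent of $\varepsilon$ and of the preview.

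(i) If $A_z$ is diagonalizable for every $z\in Z_m$, then
$$\mathcal J\asymp1+\frac{\chi}{|\varepsilon|}+\sum_{z\in Z_u}\frac{(1+N)^{2d_z}}{|z|^{2N}\,|\varepsilon|^{2\kappa_z}}.\tag{22}$$

(ii) If $\operatorname{rank}D=n$ and $Z_m\ne\emptyset$, then $\mathcal J\ge c/|\varepsilon|$, whatever the Jordan structure of $A$. □

Part (i) allows arbitrary Jordan blocks for all modes outside $Z_m$. The exponents do not depend on the weights, as long as $(Q,A)$ is observable. For Problem 2, $\operatorname{rank}D=n$ means that $(A,\widetilde B)$ is controllable.

**Corollary 1.** Let $(A,B)$ be stabilizable. Suppose that $\operatorname{rank}D=n$, or that $A_z$ is diagonalizable for every $z\in Z_m$. Let the preview depend on $\varepsilon$. Then $\mathcal J$ stays bounded as $\varepsilon\to0$ if and only if $Z_m=\emptyset$ and, for every $z\in Z_u$,
$$N\ge\frac{\kappa_z\log(1/|\varepsilon|)+d_z\log\log(1/|\varepsilon|)}{\log|z|}-O(1).\tag{23}$$
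□

*Proof.* If $Z_m\neq\emptyset$, Theorem 3 shows that $\mathcal J\to\infty$. Otherwise (22) applies, and the term of index $z$ is bounded exactly when
$$\varphi(N):=N\log|z|-d_z\log(1+N)\ge\kappa_z\log(1/|\varepsilon|)-O(1).$$
This forces $N\to\infty$. For large arguments, $\varphi'$ lies between $\frac12\log|z|$ and $\log|z|$. At the fraction in (23), $\varphi$ equals $\kappa_z\log(1/|\varepsilon|)+O(1)$. The claim follows. ∎

**Remark 3.** Diagonalizability cannot be dropped from (22). Take a controllable single-input pair with characteristic polynomial $(s^2+1)^2$, $T_0=2\pi$ and $\operatorname{rank}D=4$. Then $Z=\{1\}$.

On the Jordan block of $\lambda=\pm i$, choose a row $y_0$ with $y_0\mathcal N_1\neq0$. The row $y_\lambda:=y_0(\varepsilon\lambda I-T\mathcal N_1)$ has norm of order one, and $y_\lambda M_1=\varepsilon^2\lambda^2y_0$. Some unit combination $y$ of the two rows $y_{\pm i}$ satisfies $yB=0$. Then $y(F-I)$ and $yH=y(F-I)[A^{-1}B,B]$ are $O(\varepsilon^2)$. Step 1 and Lemma 3 of the appendix give $\mathcal J\ge c\varepsilon^{-2}$ for every preview. We do not determine the exact order for such plants. □

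### D. Controller implementation

In practice, the impulse is replaced by the pulse $u_{i_k}/(\mu T)$ on $[t_k,t_k+\mu T)$, with $\mu\in(0,1)$ fixed. We keep the penalty $u_{i_k}^\top R_iu_{i_k}$. We also consider purely regular and purely impulsive inputs. Lemma 1 and Theorem 2 hold for these three classes, with the same proofs and the corresponding $\Phi$ and $R$. In each case $\mathcal J$ denotes the optimum over the class.

For $|z|>1$, let $\nu_z$ be the least $\nu$ such that $[B_z,\dots,A_z^{\nu-1}B_z]$ has rank $n_z$.

**Theorem 4.** Let $(A,B)$ be stabilizable, with no eigenvalue of $A$ on the imaginary axis. Then (22) holds with $\chi=0$ for each input class, the exponents being defined from its own module $\langle H_z\rangle$.

Suppose in addition that $\operatorname{rank}D=n$ and that $A_z$ is diagonalizable for $|z|>1$. Then $d_z=0$ on $Z_u$, and $\kappa_z$ is as follows.

| Inputs | $\kappa_z$ |
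|---|---|
| regular only, or impulsive only | $\nu_z-1$ |
| regular and impulsive (MRI) | $\max\{\nu_z-2,0\}$ |
| regular and pulses, for every small enough $\mu$ | at most $\lceil\nu_z/2\rceil-1$, with equality if $m=1$ |

□

*Proof.* In each class, $H$ is holomorphic in $\varepsilon$. For $|z|>1$, $\langle H_z\rangle$ contains $B_z$ or $A_z^{-1}B_z$, and hence $\varepsilon^\kappa E_z$ for some $\kappa$, as in the proof of Theorem 1. When no $z$ has modulus one, the appendix uses no other property of $H$. This proves the first claim.

Now let $A_z$ be diagonalizable. For pulses, the second block of $H_z$ is
$$(\mu T)^{-1}F_z\big(I-e^{-\mu M_z}e^{-\mu T_0A_z}\big)A_z^{-1}B_z.$$
Thus $\langle H_z\rangle=\langle\widehat B\rangle$ in all cases, with $\widehat B$ equal to

- $A_z^{-1}B_z$ for regular inputs and $B_z$ for impulsive inputs;
- $A_z^{-1}[B_z,A_zB_z]$ for MRI inputs;
- $A_z^{-1}[B_z,e^{-aA_z}B_z]$ for pulses, where $a:=\mu T_0$.

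Since $D_z$ has rank $n_z$, (9) shows that $\kappa_z$ is the least $j$ with $\mathcal F_j=E_z$, and that $d_z=0$. The first two rows of the table follow.

For pulses, take $j:=\lceil\nu_z/2\rceil-1$. The space $\mathcal F_j$ contains $f(aA_z)A_z^{-1}B_z$ whenever $f(s)=p(s)+q(s)e^{-s}$ with $p,q$ polynomials of degree at most $j$. These functions are the solutions of $\partial^{j+1}(\partial+1)^{j+1}f=0$, an equation of order $2j+2$. So for each $i\le2j+1$, one of them satisfies $f_i(s)=s^i+O(s^{2j+2})$. As $a\to0$,
$$\big[a^{-i}f_i(aA_z)A_z^{-1}B_z\big]_{i=0}^{2j+1}\longrightarrow A_z^{-1}\big[B_z,\dots,A_z^{2j+1}B_z\big].$$
The limit has rank $n_z$ because $2j+2\ge\nu_z$. Hence $\mathcal F_j=E_z$ for all small $\mu$. If $m=1$, then $\nu_z=n_z$ and $\dim\mathcal F_i\le2(i+1)$ for all $i$, so no smaller index suffices. ∎

Under the hypotheses of the table, suppose that $\max_z\nu_z\ge4$, and fix $N$ and a small $\mu$. The ratio of the optimal cost with pulses to that with ideal impulses then tends to $0$ as $T\to T_0$. The impulsive model is therefore not a uniform approximation of its implementation near such periods.

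## V. Examples

### A. The unstable oscillator of [3]

Let $A=\begin{bmatrix}0&1\\-6&1\end{bmatrix}$, $B=[0\ \ 1]^\top$, $\widetilde B=[1\ \ 1]^\top$, $Q=\operatorname{diag}(1,0)$ and $\theta=0$. At $T_0=2\pi l/\sqrt{23}$, $l\ge1$, both eigenvalues give $z=(-1)^le^{T_0/2}$. The vector $\widetilde B$ is parallel to neither $B$ nor $A^{-1}B=[-1/6\ \ 0]^\top$. For regular or impulsive inputs alone, (9) and Theorem 4 yield
$$\mathcal J\asymp1+e^{-NT_0}\varepsilon^{-2}.$$
The peaks in [3, Fig. 1] therefore have order two. They disappear exactly when $NT_0\ge2\log(1/|\varepsilon|)-O(1)$. For MRI inputs, $\kappa_z=0$ and there is no peak.

### B. The harmonic oscillator

Let $A=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $B=[0\ \ 1]^\top$, $Q=I$, $R_c=R_i=1$ and $T_0=2\pi$. This period is pathological for MRI inputs [3], and (8) gives $\mathcal V_{T_0}=\operatorname{Im}B$. At $T=T_0$,
$$\ell(\xi B,v)=2\pi(\xi+u_i)^2+6\pi u_c^2+u_i^2.$$
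The reduced DARE is $p^2+2\pi p=2\pi$, so $p=\sqrt{\pi^2+2\pi}-\pi$. For $\widetilde B=B$, Theorem 2 gives
$$\mathcal J_N(2\pi,0)=p-p^2\sum_{j=0}^{N-1}(1-p)^{2j+1}.$$
In contrast, $\mathcal H(2\pi,h)=\infty$, and $\mathcal H(T,h)\asymp1/|T-2\pi|$ near $2\pi$, uniformly in $h$.

### C. Four modes with one sampled eigenvalue

Let $(A,B)$ be a controllable single-input pair with eigenvalues $1\pm i$ and $1\pm3i$. Take $Q=I$ and $T_0=\pi$. Then $Z=\{-e^\pi\}$ and $\nu_z=4$. For every $\widetilde B$ with $(A,\widetilde B)$ controllable,
$$\mathcal H(T,h)\asymp1+e^{-2\pi N}|\varepsilon|^{-q},$$
where $q=6$ for regular inputs, $q=4$ for MRI inputs and $q=2$ for regular inputs with short pulses.

For MRI inputs with $\widetilde B=AB$ and $\theta=0$, formula (9) gives $\kappa_z=d_z=1$. The polynomial factor in (22) and the iterated logarithm in (23) thus do occur.

## VI. Conclusion

We have solved the MRI preview problem for every period and arrival time, including its generalized H₂ version. For stabilizable plants whose obstructing undamped modes are semisimple, we have found the exact order of the optimal cost near every period. Logarithmic preview compensates for the near loss of unstable modes, while no preview compensates for the near loss of undamped ones.

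The exact order for non-semisimple undamped modes remains open. Our bounds also assume an exact model and an exactly announced disturbance, and it would be useful to know how much error they tolerate.

## Appendix: Proof of Theorem 3

For complex matrices $F,H,D$ of compatible sizes, let $c_N(F,H,D)$ be the infimum of $\sum_{k\ge0}(|x_k|^2+|v_k|^2)$ over the matrix sequences that vanish for $k<0$ and satisfy
$$x_k=Fx_{k-1}+Hv_{k-1}+\delta_{kN}D.\tag{24}$$
For real data, taking real parts shows that real sequences give the same infimum. Delaying a solution shows that $c_{N+1}\le c_N$. Equation (24) at $k=N$ gives $c_N\ge c|D|^2$, where $c$ depends only on bounds for $|F|$ and $|H|$.

**Lemma 2.** Let $F$ be invertible and $H'=\sum_{j=0}^qF^{-j}H\Xi_j$. Then $c_N(F,H,D)\le Cc_N(F,H',D)$, where $C$ depends only on $q$ and on bounds for $|F^{-1}|$, $|H|$ and $|\Xi_j|$. □

*Proof.* Let $(x',v')$ solve (24) with input matrix $H'$. Put $\Lambda_i:=\sum_{j=i}^qF^{i-1-j}H\Xi_j$ for $1\le i\le q$, and $\Lambda_{q+1}:=0$. Define
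$$v_k:=\sum_{j=0}^q\Xi_jv'_{k-j},\qquad x_k:=x'_k-\sum_{i=1}^q\Lambda_iv'_{k-i}.$$
Since $H'-\Lambda_1=H\Xi_0$ and $F\Lambda_i-\Lambda_{i+1}=H\Xi_i$, the pair $(x,v)$ solves (24) with input matrix $H$. Both sums are finite convolutions with bounded coefficients, which gives the estimate. ∎

**Lemma 3.** Let $|z|=1$ and $\eta\in(0,1]$. Let $y$ be a unit row vector with $|y(F-zI)|+|yH|\le C_1\eta$. Then $c_N(F,H,D)\ge c|yD|^2/\eta$, where $c$ depends only on $C_1$. □

*Proof.* Take a solution of finite cost and put $p_k:=z^{N-k}e^{-\eta|k-N|}$. Multiplying (24) by $p_ky$ and summing over $k$ gives
$$yD=\sum_k(p_k-zp_{k+1})\,yx_k-\sum_kp_{k+1}\big(y(F-zI)x_k+yHv_k\big).$$
The coefficients of $x_k$ and $v_k$ are bounded by $C\eta e^{-\eta|k-N|}$, so their squares sum to at most $C\eta$. The Cauchy–Schwarz inequality concludes the proof. ∎

From now on $\varepsilon\neq0$ is small, and all constants are independent of $\varepsilon$ and $N$.

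**Step 1: reduction to $c_N$.** Lemma 1 gives $\mathcal J_N(T,\theta)\asymp c_N(F,H,D_\theta)$, uniformly in $\theta$.

For Problem 2, note that $\mathcal V_T=\mathbb R^n$ by the last claim of Theorem 1. Thus $b\mapsto c_N(F,H,b)$ is a finite quadratic form $b^\top\Psi_Nb$, being the minimal squared norm of a solution of a linear equation with datum $b$. The matrices $\frac1T\int_0^TD_\theta D_\theta^\top d\theta$ and $\mathcal C\mathcal C^\top$ have the same range, and the first is continuous in $T$. They are therefore comparable near $T_0$, and so are their traces against any $\Psi_N\ge0$. Since $N(\theta)\in\{N,N+1\}$, (21) yields
$$c\,c_{N+1}(F,H,\mathcal C)\le\mathcal H(T,h)\le C\,c_N(F,H,\mathcal C).$$
The right-hand side of (22) changes by a bounded factor when $N$ is replaced by $N+1$. It thus suffices to prove both parts of the theorem for $c_N(F,H,D)$.

**Step 2: proof of (ii).** Let $z\in Z_m$. If $(F_z,H_z)$ were controllable at $\varepsilon=0$, its Kalman matrix would have a holomorphic right inverse, and $\kappa_z$ would be $0$. The Hautus test therefore gives a constant unit row $y$ such that $y(F-zI)$ and $yH$ vanish at $\varepsilon=0$. Both are then $O(|\varepsilon|)$. Also $yD\ne0$, because $\operatorname{rank}D=n$. Lemma 3 with $\eta=|\varepsilon|$ proves (ii).

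**Step 3: decoupling.** Choose matrix germs $X_z$ with $\langle X_z\rangle=\mathcal M_z$ as follows.

- If $|z|<1$, take $X_z:=H_z$.
- If $z\in Z_m$, take $X_z:=\widehat B_z$.
- Otherwise, take for the columns of $X_z$ a basis of $\mathcal M_z$.

Such a basis exists because $\mathcal O$ is a principal ideal domain. By Theorem 1 it has $n_z$ elements, and $X_z$ is invertible for small $\varepsilon\ne0$.

Let $H':=\operatorname{diag}(X_z)$ in the decomposition $\mathbb C^n=\bigoplus_zE_z$. Each $\Pi_z$ is a holomorphic function of $F^{-1}$, namely a locally constant one. Hence the columns of $F^{-j}H$, $0\le j<n$, generate $\bigoplus_z\mathcal M_z$ over $\mathcal O$, and so do those of $F^{-j}H'$. Lemma 2 applies in both directions and gives
$$c_N(F,H,D)\asymp\sum_{z\in Z}c_N(F_z,X_z,D_z).\tag{25}$$
We now estimate each term, dropping the index $z$ from the matrices and exponents.

**Step 4: bounded terms.** If $|z|<1$, the zero input has bounded cost. If $|z|\ge1$ and $\kappa=0$, then $FD=XY$ with $Y$ holomorphic. The input $v_N=-Y$, with all other inputs zero, gives $x_{N+1}=0$ at bounded cost.

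**Step 5: $z\in Z_u$.** Since $\mathcal M_z$ is $M$-invariant, $MX=X\widehat M$ with $\widehat M$ holomorphic. The matrices $M$ and $\widehat M$ have the same characteristic polynomial, so $\widehat M(0)$ is nilpotent. Put $\widehat F:=ze^{\widehat M}$, so that $FX=X\widehat F$. Fix $\rho\in(1/|z|,1)$. For small $\varepsilon$,
$$|F^{-k}|+|\widehat F^{-k}|\le C\rho^k,\qquad k\in\mathbb N.\tag{26}$$
We claim that $\xi_N:=\widehat F^{-N}X^{-1}D$ satisfies
$$c|\xi_N|^2\le c_N(F,X,D)\le C(1+|\xi_N|^2).\tag{27}$$

For a solution of finite cost, $F^{-k}x_k\to0$. Letting $k\to\infty$ in
$$F^{-k}x_k=F^{-N}D+\sum_{j=0}^{k-1}F^{-j-1}Xv_j$$
gives $\xi_N=-\sum_{j\ge0}\widehat F^{-j-1}v_j$. The lower bound in (27) follows from (26) and the Cauchy–Schwarz inequality.

For the upper bound, take $v_0=-\widehat F\xi_N$ and $v_k=0$ for $k\ge1$. If $N\ge1$, then $x_k=-F^{k-N}D$ for $1\le k<N$, and all other states vanish. If $N=0$, the only nonzero state is $x_0=D$. In both cases (26) gives the bound.

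It remains to estimate $\xi_N$. By Definition 1, $Y:=\varepsilon^\kappa X^{-1}D$ is holomorphic. Moreover, $\varepsilon^{\kappa-1}M^jD\in\mathcal M_z$ if and only if $\widehat M^jY/\varepsilon$ is holomorphic, that is, $\widehat M(0)^jY(0)=0$. Therefore $s\mapsto e^{-s\widehat M(0)}Y(0)$ is a polynomial of degree exactly $d$. It never vanishes, so
$$\big|e^{-N\widehat M(0)}Y(0)\big|\asymp(1+N)^d.\tag{28}$$
We have $\xi_N=\varepsilon^{-\kappa}z^{-N}e^{-N\widehat M(\varepsilon)}Y(\varepsilon)$. Let $N_\varepsilon:=\kappa\log(1/|\varepsilon|)/\log(1/\rho)$.

Suppose first that $N\le N_\varepsilon$. Put $m_N:=\sup_{0\le s\le N}|e^{-s\widehat M(0)}|\le C(1+N)^n$. The variation of constants formula and Grönwall's lemma give
$$\big|e^{-N\widehat M(\varepsilon)}-e^{-N\widehat M(0)}\big|\le m_N\big(e^{Cm_NN|\varepsilon|}-1\big).$$
This bound and $m_N|Y(\varepsilon)-Y(0)|$ tend to $0$ as $\varepsilon\to0$, uniformly for $N\le N_\varepsilon$. By (28),
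$$|\xi_N|\asymp(1+N)^d|z|^{-N}|\varepsilon|^{-\kappa}.$$

If $N>N_\varepsilon$, both sides of this relation are at most $C\rho^N|\varepsilon|^{-\kappa}\le C$. Together with (27), we obtain for every $N$
$$1+c_N(F,X,D)\asymp1+(1+N)^{2d}|z|^{-2N}|\varepsilon|^{-2\kappa}.\tag{29}$$

**Step 6: $z\in Z_m$ with $A_z$ diagonalizable.** Here $F=ze^{\varepsilon A}$ and $X=\widehat B$ is constant. Since $\kappa\ge1$, we have $D\notin\operatorname{Im}\widehat B$. So there is a unit row $y$ with $y\widehat B=0$ and $yD\ne0$. As $F-zI=O(|\varepsilon|)$, Lemma 3 gives $c_N\ge c/|\varepsilon|$.

For the upper bound, let $q:=\lceil1/|\varepsilon|\rceil$ and
$$W:=\sum_{j=1}^qF^{-j}\widehat B\widehat B^*(F^{-j})^*.$$
Since $|z|=1$, $|\varepsilon|W$ is a Riemann sum. As $\varepsilon\to0^\pm$, it converges to $\int_0^1e^{\mp sA}\widehat B\widehat B^*e^{\mp sA^*}ds$. This limit is positive definite because $(A_z,B_z)$ is controllable. Hence $|W^{-1}|\le C|\varepsilon|$.

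Apply
$$v_{N+j}:=-\widehat B^*(F^{-j-1})^*W^{-1}D,\qquad0\le j<q,$$
with all other inputs zero. Then $x_{N+q}=F^q(D-WW^{-1}D)=0$. The powers $F^j$, $|j|\le q$, are uniformly bounded. So the inputs are $O(|\varepsilon|)$ and the $q$ intermediate states are $O(1)$. Thus
$$c_N(F,X,D)\asymp1/|\varepsilon|.\tag{30}$$

Finally, for the full system, $c_N(F,H,D)\ge c|D|^2>0$. Combining this with (25), Step 4, (29) and (30) proves (22). ∎
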